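# Weighted estimation of the coefficient of tail dependence from time series: the sharp mixing rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Goegebeur & Guillou (2013) proved that a class of rank-based weighted estimators of the coefficient of tail dependence $\eta<1$ is asymptotically normal for independent observations. We extend their theorem to stationary sequences with strong mixing coefficients of order $h^{-a}$, $a\neq1$. We assume a second order condition on the diagonal and short-range dependence of the joint exceedances; the extremes of each margin may form long clusters. Asymptotic normality then holds under one explicit condition linking $a$ to the threshold. If $a>\max\{1,\eta/(1-\eta)\}$, every threshold that is admissible for independent data satisfies it. The condition is sharp: under a mild assumption on the copula, whenever it is violated the conclusion fails for some sequence whose joint exceedances are independent. Finally, we determine the local minimax rate for estimating $\eta$, which bounded weight functions attain at a suitable threshold. Under slow mixing, unknown margins cost a power of the sample size.

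**Keywords:** coefficient of tail dependence, minimax rate, ranks, second order condition, strong mixing.

**Running title:** Tail dependence under strong mixing

## 1 Introduction

Many pairs of environmental or financial variables are asymptotically independent, yet remain associated at all observable levels. Let $(X,Y)$ have distribution function $F$ with continuous margins $F_X$ and $F_Y$. Ledford & Tawn (1996) described this residual association by supposing that
$$q(t):=\mathbb P(1-F_X(X)\le t,\ 1-F_Y(Y)\le t)$$
varies regularly at zero with index $1/\eta$. The number $\eta\in(0,1]$ is the coefficient of tail dependence, and $\eta<1$ implies asymptotic independence.

Since the margins are unknown, $\eta$ is usually estimated from ranks. For independent observations, Draisma *et al.* (2004) derived the limit laws of the Hill and maximum likelihood estimators. Theorem 1 of Goegebeur & Guillou (2013) covers a whole class of weighted estimators, and leads to explicit bias corrections. Further reduced-bias estimators are due to Dutang *et al.* (2014) and Israelsson *et al.* (2021), and Lalancette *et al.* (2021) removed the smoothness assumptions from the rank-based theory. Ranks are harmless in that setting for a simple reason: a level $t$ exceeded jointly about $nq(t)$ times is exceeded about $nt\gg nq(t)$ times by each margin.

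In a time series this reasoning can break down, because marginal exceedances may arrive in long spells even when joint exceedances do not. The difficulty is absent from the univariate theory of Rootzén *et al.* (1998) and Drees (2003), and from its bias-corrected versions in de Haan *et al.* (2016) and Chavez-Demoulin & Guillou (2018). Asymptotic independence in $\beta$-mixing series was considered by Hoga (2018), who tests for structural breaks, and by Bilayi-Biakana *et al.* (2020). Results of this kind typically involve block lengths tied to the number $m$ of exceedances. For instance, when the $\beta$-mixing coefficients are of exact order $h^{-a}$, the block conditions of the last paper force $m=o(n^{a/(1+a)})$. To our knowledge, the amount of serial dependence that rank-based estimators of $\eta$ can tolerate has not been determined.

We answer this question for strong mixing rates $h^{-a}$, $a\ne1$, when $\eta<1$ and the joint exceedances are short-range dependent. Section 2 extends the theorem of Goegebeur & Guillou (2013) to such sequences, without block conditions. Section 3 shows that our condition on $a$ cannot be weakened, and gives the best rate available to any estimator. Section 4 contains examples. All proofs are in the appendix.

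## 2 The functional estimator under serial dependence

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with marginal law $F$, and observed for $i=1,\dots,n$. Its mixing coefficient $\alpha(h)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by the times $i\le0$ and $B$ determined by the times $i\ge h$. Put
$$U_i=1-F_X(X_i),\quad V_i=1-F_Y(Y_i),\quad W_i=\max\{U_i,V_i\},\quad \xi_i=q(W_i).$$
Each $\xi_i$ is uniform on $(0,1)$.

Let $R(X_i)$ and $R(Y_i)$ be the ranks, with ties broken arbitrarily. The transformation to unit Pareto margins gives
$$Z_i=\frac{n+1}{M_i},\qquad M_i=\max\{n+1-R(X_i),\ n+1-R(Y_i)\}.$$
With ascending order statistics $Z_{j,n}$ and $Q_n(s)=Z_{n-\lfloor ms\rfloor,n}$, the estimator of Goegebeur & Guillou (2013) is
$$T_K(Q_n)=\int_0^1\log\frac{Q_n(s)}{Q_n(1)}\,\psi(s)\,ds,\qquad \psi(s):=(sK(s))' .$$
The first two conditions below follow from the conditions of the same names in that paper.

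**Condition $\mathcal K$:** *$K$ is continuously differentiable on $(0,1)$, $\int_0^1(-\log s)\psi(s)\,ds=1$, and $|K(s)|+|sK'(s)|\le Cs^{-\kappa}$ for some $C>0$ and $0\le\kappa<1/2$.*

**Condition $\mathcal{SO}$:** *There are $\eta\in(0,1)$, $\tau\ge0$ and a function $q_1$, ultimately of constant sign and tending to zero at zero, such that*
$$\lim_{t\downarrow0}\frac{q(tx)/q(t)-x^{1/\eta}}{q_1(t)}=x^{1/\eta}\,\frac{x^\tau-1}{\tau},\qquad x>0 .$$

Expressions at $\tau=0$ are understood as limits. The third condition involves only pairs of *joint* exceedances.

**Condition $\mathcal J$:** *(i) For $h\ge1$ and $x,y\in(0,1]$, the limit $\Lambda_h(x,y)=\lim_{v\downarrow0}v^{-1}\mathbb P(\xi_0\le vx,\ \xi_h\le vy)$ exists.*

*(ii) As $h_0\to\infty$,*
$$\omega(h_0):=\limsup_{v\downarrow0}\ \sup_{x,y\le v}\ \frac1v\sum_{h>h_0}\big|\mathrm{Cov}(\mathbf 1\{\xi_0\le x\},\mathbf 1\{\xi_h\le y\})\big|\longrightarrow0 .$$

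Define
$$\Gamma(x,y)=\min\{x,y\}+\sum_{h\ge1}\{\Lambda_h(x,y)+\Lambda_h(y,x)\},\qquad \beta(s)=\eta\,\frac{s^{\eta\tau}-1}{\tau}.$$
Write $t_n=q^{-1}(m/n)$. As for independent data, we call $m=m_n$ *admissible* if $m\to\infty$, $m/n\to0$ and $\sqrt m\,q_1(t_n)\to\lambda\in\mathbb R$. For $a>0$, $a\neq1$, set
$$\delta_n(t)=\big(nt^{1+1/a}\big)^{-b},\qquad b=\min\Big\{\frac12,\frac a{1+a}\Big\}.$$

**Theorem 1** *Assume Conditions $\mathcal K$, $\mathcal{SO}$ and $\mathcal J$, and let $\alpha(h)=O(h^{-a})$ with $a>0$, $a\ne1$. If $m$ is admissible and*
$$\sqrt m\,\delta_n(t_n)\longrightarrow0, \tag{1}$$
*then*
$$\sqrt m\,(T_K(Q_n)-\eta)\xrightarrow{d}\mathcal N\big(\lambda\mathcal{AB}(K),\mathcal{AV}(K)\big), \tag{2}$$
*where $\mathcal{AB}(K)=\int_0^1\beta(s)\psi(s)\,ds$ and*
$$\mathcal{AV}(K)=\eta^2\int_0^1\!\!\int_0^1\Big\{\frac{\Gamma(s,u)}{su}-\frac{\Gamma(s,1)}s-\frac{\Gamma(1,u)}u+\Gamma(1,1)\Big\}\psi(s)\psi(u)\,ds\,du .$$

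For $a>1$, condition (1) reads $q(t_n)=o(t_n^{1+1/a})$. The theorem also covers non-summable mixing coefficients: if $a<1$ and $m\sim n^\theta$, then (1) holds as soon as $a/(1+a)>\theta/2+\eta(1-\theta)$.

**Corollary 1** *Assume Conditions $\mathcal K$, $\mathcal{SO}$ and $\mathcal J$, and let $\alpha(h)=O(h^{-a})$ with $a>\max\{1,\eta/(1-\eta)\}$. Then (2) holds for every admissible $m$.*

Independent data satisfy $\mathcal J$ with $\Lambda_h=0$, and $a$ can be arbitrarily large. This recovers the limit law of Goegebeur & Guillou (2013) for Pareto margins. Fréchet margins add $\frac12t_n\int_0^1(1-s^\eta)\psi(s)\,ds+o_{\mathbb P}(t_n)$ to the estimator, so (2) carries over when $\sqrt m\,t_n\to0$. This extra bias is already present for independent data; see Israelsson *et al.* (2021).

The bias correction of Goegebeur & Guillou (2013, Proposition 2) remains valid.

**Corollary 2** *Under the conditions of Theorem 1, let $K_1,K_2$ satisfy $\mathcal K$, and suppose that $K^*=c^*K_1+(1-c^*)K_2$ has $\mathcal{AB}(K^*)=0$. If $\hat c\to c^*$ in probability, then*
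$$\sqrt m\,\big\{\hat c\,T_{K_1}(Q_n)+(1-\hat c)T_{K_2}(Q_n)-\eta\big\}\xrightarrow d\mathcal N(0,\mathcal{AV}(K^*)).$$

## 3 Sharpness of the mixing condition

### 3.1 A converse to Theorem 1

Condition (1) is exactly what is needed for (2) to hold for all sequences with the given mixing rate.

**Theorem 2** *Assume Conditions $\mathcal K$ and $\mathcal{SO}$, and suppose that the densities of $\mathbb P(U_0\in\cdot\,,V_0>1/2)$ and $\mathbb P(V_0\in\cdot\,,U_0>1/2)$ are bounded away from zero near the origin. Let $a>0$, $a\ne1$, and let $m$ be an admissible sequence that violates (1). Then there is a stationary sequence with marginal law $F$ such that*

*(i) $\alpha(h)=O(h^{-a})$;*

*(ii) the variables $\min\{W_i,1/2\}$ are independent, so that $\mathcal J$ holds with $\Lambda_h=0$;*

*(iii) along a subsequence, $\sqrt m(T_K(Q_n)-\eta)$ has a limit law with variance strictly larger than $\mathcal{AV}(K)$. In particular, (2) fails.*

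The density assumption does not restrict the joint tail. It can be enforced by mixing any copula with the countermonotone copula, which multiplies $q$ by a constant near zero.

When $a<\eta/(1-\eta)$, every admissible $m$ violates (1). For $\eta=0.9$, for example, the rate $\alpha(h)=O(h^{-8})$ does not guarantee (2) at any threshold.

### 3.2 The best attainable rate

No other estimator avoids this loss. Fix $\eta_0\in(0,1)$, $\tau>0$, $A>0$ and $a>0$, $a\ne1$. Let $\mathcal P_n$ consist of the laws of stationary sequences with continuous margins such that, for some $\eta$ and $\ell$ with $|\eta-\eta_0|\le1/\log n$ and $|\ell|\le A$,
$$\alpha(h)\le Ah^{-a},\qquad \Big|\log\frac{q(x)}{x^{1/\eta}}-\ell\Big|\le Ax^\tau,\qquad \mathrm{Var}\sum_{i=1}^n\mathbf 1\{W_i\le x\}\le Anq(x)$$
for all $h\ge1$ and $0<x\le1/2$. Put
$$D=\max\Big\{2\tau+\frac1{\eta_0},\ \ 2\tau+1+\frac1a,\ \ (1+\tau)\Big(1+\frac1a\Big)\Big\}.$$

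**Theorem 3** *(i) If $K$ satisfies $\mathcal K$ with $\kappa=0$ and $m=\lceil n^{1-1/(\eta_0D)}\rceil$, then*
$$\lim_{z\to\infty}\limsup_{n\to\infty}\sup_{\mathbb P\in\mathcal P_n}\mathbb P\big(|T_K(Q_n)-\eta|>z\,n^{-\tau/D}\big)=0 .$$
*(ii) If $A$ is large enough, depending on $(\eta_0,\tau,a)$, there is $c>0$ such that every sequence of estimators $\hat\eta_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{\mathbb P\in\mathcal P_n}\mathbb P\big(|\hat\eta_n-\eta|\ge c\,n^{-\tau/D}\big)\ge1/4 .$$

The first term of $D$ gives the classical rate of Hall & Welsh (1984). With known margins, that rate is attainable over $\mathcal P_n$ for every $a$, by the proof of (i) with $nW_i$ in place of $M_i$. The other two terms are therefore the price of unknown margins. For $a>1$, this price is paid exactly when $a<\eta_0/(1-\eta_0)$.

## 4 Some bivariate time series

We verify Condition $\mathcal J$ in three cases, assuming that $F$ satisfies $\mathcal{SO}$.

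• **A persistent first component**

Let $(X_i)$ be any stationary sequence with $\alpha(h)=O(h^{-a})$, $a>\max\{1,\eta/(1-\eta)\}$. Given this sequence, draw the $Y_i$ independently from the conditional laws of $Y$ given $X=X_i$. Suppose that $\mathbb P(V_0\le t\mid U_0=u)\le Cq(t)/t$ for $u\le t$ and small $t$. With $v=q(t)$, the lag-$h$ covariance in $\mathcal J$ is at most $C(v/t)^2\min\{t,\alpha(h)\}$ in absolute value. Its sum over $h\ge1$ is $O(v^2t^{-1-1/a})=o(v)$.

Hence (2) holds with the same variance as for independent data, however the extremes of $(X_i)$ cluster. The Farlie–Gumbel–Morgenstern, Frank and Ali–Mikhail–Haq examples of Goegebeur & Guillou (2013) are covered for every $a>1$. Indeed, they have $\eta\le1/2$, and the density of $(U_0,V_0)$ is $O(q(t)/t^2)$ on $(0,t)^2$.

• **Lagged pairs**

Following Ledford & Tawn (2003), take $Y_i=X_{i+1}$. Let $(X_i)$ be a stationary Markov chain whose consecutive values have a Frank copula. The copula density is bounded above and away from zero, so the mixing coefficients and the maximal correlations decay geometrically. This gives $\mathcal J$(ii). Two joint exceedances of level $t$ at distinct times have probability $O(t^3)=o(q(t))$, so $\Lambda_h=0$.

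• **Clustered joint extremes**

At each step, repeat the previous pair with probability $\theta<1$, and otherwise draw a new pair from $F$. Mixing is geometric and $\mathcal J$ holds with $\Lambda_h(x,y)=\theta^h\min\{x,y\}$. The asymptotic variance is multiplied by $(1+\theta)/(1-\theta)$.

## 5 Conclusion

When joint exceedances are short-range dependent, the mixing rate required by weighted rank estimators of $\eta$ is set by the margins and given by (1). For summable polynomial rates, the critical exponent is $\eta/(1-\eta)$, and below it the minimax rate deteriorates. We have not determined the exact boundary for $a=1$, although Theorem 1 then applies with any smaller exponent. The threshold in Theorem 3 depends on $(\eta_0,\tau,a)$, and an adaptive choice remains open.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. Write $v=m/n$ and $x_s=q^{-1}(sv)$, so that $x_1=t_n$. Let $N_U(x)=\sum_{i\le n}\mathbf 1\{U_i\le x\}$, define $N_V$ and $N_W$ likewise, and set
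$$e_n(s)=m^{-1/2}\{N_W(x_s)-ms\}=m^{-1/2}\sum_{i=1}^n(\mathbf 1\{\xi_i\le sv\}-sv)\quad\text{a.s.}$$

We use two standard facts on strong mixing (Bradley, 2005; Rio, 2017). First, complex variables bounded by one satisfy $|\mathrm{Cov}(f,g)|\le16\alpha$, where $\mathrm{Cov}(f,g)=\mathbb Efg-\mathbb Ef\,\mathbb Eg$ and $\alpha$ is the mixing coefficient between them. Second, the joint mixing coefficient of countably many independent sequences is at most the sum of their coefficients.

### A.1 The joint exceedances

The first lemma adapts an inequality of Newman (1980) for associated variables. Nonnegativity and mixing take the place of association.

**Lemma 1** *Let $S,S'\ge0$ have means at most $\mu$, variances at most $\sigma^2$ and mixing coefficient at most $\alpha$. For real $\theta$,*
$$|\mathrm{Cov}(e^{i\theta S},e^{i\theta S'})|\le\theta^2\big\{\mathrm{Cov}(S,S')+18\sigma^2\alpha^{1/4}+8\mu\sigma\alpha^{1/2}+2\mu^2\alpha\big\}.$$

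*Proof.* Let $H(x,y)=\mathrm{Cov}(\mathbf 1\{S>x\},\mathbf 1\{S'>y\})$ on $(0,\infty)^2$. By Hoeffding's identity, the left side is at most
$$\theta^2\iint|H|=\theta^2\Big\{\mathrm{Cov}(S,S')+2\iint H^-\Big\}.$$
We have $H^-(x,y)\le\min\{\alpha,\mathbb P(S>x)\mathbb P(S'>y)\}$. For $x>\mu$, both tail probabilities at $x$ are at most $g(x)=\min\{1,\sigma^2/(x-\mu)^2\}$.

The square $(0,\mu]^2$ contributes at most $\mu^2\alpha$ to $\iint H^-$. Each of the two adjacent strips contributes at most $\mu\int_\mu^\infty\min\{\alpha,g\}\le2\mu\sigma\alpha^{1/2}$. The remaining quadrant contributes at most $\alpha^{1/4}(\int_\mu^\infty g^{3/4})^2=9\sigma^2\alpha^{1/4}$. ∎

**Lemma 2** *Assume $\mathcal J$, $m\to\infty$, $v\to0$ and $\alpha(h)=O(h^{-a})$, $a\neq1$. If $a<1$, assume also that $v=O(n^{-c})$ for some $c>(1-a)/(1+a)$. Then*

*(a) $\mathbb Ee_n(s)^2\le Cs$ for $0<s\le3$ and large $n$;*

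*(b) $\lim_{\varepsilon\downarrow0}\limsup_n\sup\{\mathbb E(e_n(s)-e_n(u))^2:\ s,u\le3,\ |s-u|\le\varepsilon\}=0$;*

*(c) the finite-dimensional laws of $e_n$ on $(0,1]$ converge to centred normal laws with covariance $\Gamma$.*

*Proof.* Separating the lags $h\le h_0$ from the others in $\mathcal J$(ii) gives
$$\mathrm{Var}\sum_{i=1}^r\mathbf 1\{\xi_i\le x\}\le Crx\qquad\text{for all } r\ge1 \text{ and all small }x. \tag{3}$$
This proves (a). The same separation bounds the upper limit in (b) by $(2h_0+1)\varepsilon+24\,\omega(h_0)$, which proves (b).

For (c), fix finitely many $s_j\in(0,1]$ and $c_j\ge0$. Put
$$f_i=\sum_jc_j\mathbf 1\{\xi_i\le s_jv\},\qquad S_r=\sum_{i=1}^rf_i,\qquad\gamma_{n,h}=v^{-1}\mathrm{Cov}(f_0,f_h).$$
A bar denotes centring. Let $\theta=m^{-1/2}$ and $\varphi_r=\mathbb E\exp(i\theta\bar S_r)$. By (3), the mean and variance of $S_r$ are at most $Crv$.

*One splitting step.* Fix a small $\varepsilon>0$. For large $r$, let $r_1=\lfloor r/2\rfloor$ and $l=\lceil r^{1-\varepsilon}\rceil$. Write $S_r=S+G+S'$, where $S$ contains the first $r_1$ terms and $G$ the next $l$. Then
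$$\varphi_r-\varphi_{r_1}\varphi_{r-r_1}=\mathrm{Cov}(e^{i\theta\bar S},e^{i\theta\bar S'})+\mathrm{Cov}\big(e^{i\theta\bar S}-1,\ e^{i\theta\bar S'}(e^{i\theta\bar G}-1)\big).$$
By Cauchy–Schwarz, the second term has modulus at most $C\theta^2v\sqrt{rl}$. We bound the first by Lemma 1 when $r\le R$, and by $16\alpha(l)$ when $r>R$, with $R$ chosen below. This yields $|\varphi_r-\varphi_{r_1}\varphi_{r-r_1}|\le C(r/n)(E_r+E'_r)$, where
$$E_r=\sqrt{l/r}+\alpha(l)^{1/4}+\sum_{l<h<r}\frac hr|\gamma_{n,h}|,\qquad
E_r'=\begin{cases}\sqrt{rv\alpha(l)}+rv\alpha(l),&r\le R,\\ n\alpha(l)/r,&r>R.\end{cases}$$

*Iteration.* Fix a large integer $r_0$. Halve $\{1,\dots,n\}$ repeatedly, up to the depth $d$ at which $r_0\le n/2^d<2r_0$. At any depth $d$, the blocks have lengths $\lfloor n/2^d\rfloor$ or $\lceil n/2^d\rceil$, and total length $n$. Let $\Pi$ be the product of the $\varphi_r$ over the final blocks. Then
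$$|\varphi_n-\Pi|\le C\sum_r(E_r+E_r'),$$
where $r$ runs over the at most two lengths at each earlier depth.

These lengths grow geometrically, so the sum of $h/r$ over those exceeding $h$ is bounded. Hence
$$\limsup_n\sum_rE_r\le Cr_0^{-c}+C\omega(\lfloor r_0^{1-\varepsilon}\rfloor).$$
Next put $a'=a(1-\varepsilon)$, so that $\alpha(l)\le Cr^{-a'}$. If $a>1$, take $\varepsilon$ with $a'>1$, and $R=\infty$; then $\sum_rE_r'=O(\sqrt v)$. If $a<1$, take $R=n^{(1+\varepsilon)/(1+a')}$; then
$$\sum_rE_r'\le C\big\{(vR^{1-a'})^{1/2}+vR^{1-a'}+n^{-\varepsilon}\big\}.$$
For small $\varepsilon$ this tends to zero, by the assumption on $v$.

*The final blocks.* Their lengths lie in $[r_0,2r_0]$, and there $\mathbb E|\bar S_r|^3\le Cr_0rv$. Taylor's formula gives
$$\Pi=\exp\Big\{-\frac1{2m}\sum_{\text{final blocks}}\mathrm{Var}\,S_r\Big\}+o(1).$$
By $\mathcal J$, each $\gamma_{n,h}$ has a limit $\gamma_h$, and $\sum_h|\gamma_h|<\infty$. Thus $\mathrm{Var}(S_r)/(rv)\to\sum_{|h|<r}(1-|h|/r)\gamma_h$. As $r\to\infty$, this tends to $\sigma^2=\sum_{j,k}c_jc_k\Gamma(s_j,s_k)$. Letting $n\to\infty$ and then $r_0\to\infty$, we obtain $\varphi_n\to e^{-\sigma^2/2}$.

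The vectors $(e_n(s_j))_j$ are tight, and any weak limit has the required characteristic function on the positive orthant. In particular its coordinates are normal, so its characteristic function is real analytic. The two characteristic functions therefore agree everywhere. ∎

### A.2 The marginal counts and the ranks

The next bound is of Fuk–Nagaev type (compare Rio, 2017, Chapter 6). We include a direct proof.

**Lemma 3** *Let $\alpha(h)\le Ah^{-a}$, $a\ne1$, and $p=\min\{2,1+a\}$. For $N\in\{N_U,N_V\}$, $x\in(0,1]$ and $y>0$,*
$$\mathbb P\big(|N(x)/(nx)-1|>y\big)\le C(a,A)\,(\delta_n(x)/y)^p .$$

*Proof.* If $a>1$, then $\mathrm{Var}\,N(x)\le nx+2n\sum_h\min\{x,\alpha(h)\}\le Cnx^{1-1/a}$, and Chebyshev's inequality applies.

If $a<1$, the claim is that $\mathbb P(|N(x)-nx|>z)\le Cnz^{-1-a}$, and we may take $z\ge1$. Split $N(x)-nx$ into centred sums $B_j$ over consecutive blocks of length $r=\lceil z\rceil$, the last possibly shorter. Let $B_j'$ be the conditional expectation of $B_j$ given the process up to time $(j-2)r$. Then $\mathbb E\sum_j|B_j'|\le2n\alpha(r)$. The differences $B_j-B_j'$ are orthogonal at index distance two or more, so
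$$\mathbb E\Big\{\sum_j(B_j-B_j')\Big\}^2\le3\sum_j\mathbb EB_j^2\le Cnr^{1-a}.$$
The probability is therefore at most $Cnr^{-a}/z+Cnr^{1-a}/z^2$. ∎

Ranks enter only through two deterministic implications for the order statistics $M_{j,n}$:
$$\begin{aligned}N_W(x)\ge j&\ \Longrightarrow\ M_{j,n}\le\max\{N_U(x),N_V(x)\},\\ N_W(x)<j&\ \Longrightarrow\ M_{j,n}>\min\{N_U(x),N_V(x)\}.\end{aligned} \tag{4}$$
They hold because $n+1-R(X_i)\le N_U(x)$ if and only if $U_i\le x$, and similarly for $Y_i$. Define
$$L_n(s)=\log\frac{M_{\lfloor ms\rfloor+1,n}}{nt_ns^\eta}.$$
By the normalisation in $\mathcal K$,
$$T_K(Q_n)-\eta=\int_0^1\{L_n(1)-L_n(s)\}\psi(s)\,ds. \tag{5}$$

**Lemma 4** *Let $3m<n$, $\eta\le1$, $1<p'<p\le2$, and $\rho(s)=ds^{-\nu}$ with $d\ge m^{-1/2}$ and $\nu\in[1/2,1]$. Suppose that*
$$\Big|\log\frac{x_s}{t_ns^\eta}\Big|\le C_0\rho(s),\qquad \mathbb P\Big(\Big|\frac{N(x_s)}{\mathbb EN(x_s)}-1\Big|>y\Big)\le C_0\Big(\frac{\rho(s)}y\Big)^p \tag{6}$$
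*for $1/(3m)\le s\le3$, $y>0$ and $N\in\{N_U,N_V,N_W\}$. For each $s_0\in[1/m,1]$ there is then an event $\Omega$ such that*
$$\mathbb P(\Omega^c)\le C\rho(s_0)^p,\qquad\|L_n(s)\mathbf 1_\Omega\|_{p'}\le C\rho(s)\quad(s_0\le s\le1).$$
*Here $C$ depends only on $C_0$, $p$ and $p'$.*

*Proof.* Fix $s\in[1/m,1]$ and let $C_1\rho(s)\le y\le1/2$, with $C_1$ large. Since $y\ge1/(ms)$, the index $j=\lfloor ms\rfloor+1$ satisfies $ms<j\le mse^y$.

Put $s_\pm=se^{\pm2y}$. Outside an event of probability $C(\rho(s)/y)^p$, all six counts $N(x_{s_\pm})$ are within a factor $e^y$ of their means. In that case $N_W(x_{s_-})<j\le N_W(x_{s_+})$, and (4) and (6) give $|L_n(s)|\le3y+C\rho(s)\le4y$. Hence
$$\mathbb P(|L_n(s)|>z)\le C(\rho(s)/z)^p,\qquad0<z\le2, \tag{7}$$
the bound being trivial for $z<4C_1\rho(s)$.

Let $\Omega$ be the event that $|L_n|\le2$ at $1$ and at all points $2^is_0\le1$, $i\ge0$. Summing (7) bounds $\mathbb P(\Omega^c)$. On $\Omega$, monotonicity of the order statistics gives $|L_n|\le3$ throughout $[s_0,1]$. So $L_n(s)\mathbf 1_\Omega$ satisfies (7) for all $z>0$, with a larger constant. Integration gives the moment bound. ∎

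Condition $\mathcal{SO}$ implies, by inversion, that $y\mapsto-\log q^{-1}(1/y)-\eta\log y$ is, up to sign, of extended regular variation with index $-\eta\tau$. The uniform inequality for such functions (de Haan & Ferreira, 2006, Theorems 2.3.9 and B.2.18) gives, for admissible $m$,
$$\sqrt m\log\frac{x_s}{t_ns^\eta}\to-\lambda\beta(s),\qquad\sqrt m\,\Big|\log\frac{x_s}{t_ns^\eta}\Big|\le Cs^{-1/2}. \tag{8}$$
The convergence is locally uniform in $s>0$, and the bound holds for all $0<s\le3$ when $n$ is large.

**Lemma 5** *Assume $\mathcal K$, $\mathcal{SO}$ and conclusions (a) and (b) of Lemma 2, and let $m$ be admissible. Let $\Delta_n$ be bounded in $L^2$, and let $g$ be bounded and measurable. Suppose that for both $N=N_U$ and $N=N_V$:*

*(i) the probability bound in (6) holds with $\rho(s)=(ms)^{-1/2}$ and some $p\in(1,2]$;*

*(ii) $N(x_{c/m})/(nx_{c/m})\to1$ in probability for every $c>0$;*

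*(iii) $\sqrt m\{N(x_{s_n})/(nx_{s_n})-1\}=\Delta_ng(s)+o_{\mathbb P}(1)$ whenever $s_n\to s\in(0,1]$.*

*Then*
$$\sqrt m(T_K(Q_n)-\eta)=\lambda\mathcal{AB}(K)+G_n+\Delta_n\int_0^1\{g(1)-g(s)\}\psi(s)\,ds+o_{\mathbb P}(1),$$
*where $G_n=\eta\int_0^1\{e_n(s)/s-e_n(1)\}\psi(s)\,ds$.*

*Proof.* We first fix $s\in(0,1]$ and argue as in Ghosh (1971). For $z\in\mathbb R$ let $s_n=s(1+z/\sqrt m)$. By Lemma 2(b), (8) and (iii),
$$N_W(x_{s_n})=ms+\sqrt m\{sz+e_n(s)+o_{\mathbb P}(1)\},$$
$$\sqrt m\log\frac{N(x_{s_n})}{nt_ns^\eta}=\eta z-\lambda\beta(s)+\Delta_ng(s)+o_{\mathbb P}(1).$$
Set $A_n=-e_n(s)/s$ and $A_n'=\{\sqrt mL_n(s)+\lambda\beta(s)-\Delta_ng(s)\}/\eta$. By (4), for every $z$ and $\varepsilon>0$,
$$\mathbb P(A_n<z-\varepsilon,\ A_n'>z+\varepsilon)+\mathbb P(A_n>z+\varepsilon,\ A_n'<z-\varepsilon)\to0 .$$
Since $A_n$ is tight, letting $z$ run over a finite grid shows that $A_n'-A_n\to0$ in probability.

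Now apply Lemma 4 with $s_0=(\log m)/m$. Its hypotheses follow from (8), (i) and Lemma 2(a), and $\mathbb P(\Omega)\to1$. For each $s\in(0,1]$, the variable
$$E_n(s)=\sqrt mL_n(s)\mathbf 1_\Omega\mathbf 1\{s\ge s_0\}+\eta e_n(s)/s+\lambda\beta(s)-\Delta_ng(s)$$
tends to zero in probability and has $L^{p'}$ norm at most $Cs^{-1/2}$. Thus $\mathbb E|E_n(s)|\to0$. As $\kappa<1/2$, dominated convergence yields $\mathbb E\int_0^1|E_n\psi|\to0$.

It remains to treat $s<s_0$. With probability at least $1-c$ we have $N_W(x_{c/m})=0$. In that case (4) and (ii) give $M_{1,n}\ge nx_{c/m}(1+o_{\mathbb P}(1))$. By (8), $\log(x_{c/m}/t_n)=-\eta\log m+O(1)$, and we know that $L_n(1)=o_{\mathbb P}(1)$. Since $c$ is arbitrary, $|L_n(s)|\le O_{\mathbb P}(\log m)+|\log s|$ uniformly in $s$. Therefore
$$\sqrt m\int_0^{s_0}|L_n\psi|=O_{\mathbb P}\big(\sqrt m\,s_0^{1-\kappa}\log m\big)=o_{\mathbb P}(1).$$
Substitution in (5), with $\beta(1)=0$, completes the proof. ∎

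### A.3 Proof of Theorem 1 and its corollaries

Since $b\le1/2$, condition (1) gives $nt_n^{1+1/a}\ge m=nq(t_n)$ for large $n$. By regular variation, $\eta(1+1/a)\le1$, that is, $a\ge\eta/(1-\eta)$.

By (8), $x_s\asymp t_ns^\eta$ uniformly on $c/m\le s\le3$, for any fixed $c>0$. Uniformly on this range,
$$\delta_n(x_s)\le C\delta_n(t_n)s^{-1/2}=o\big((ms)^{-1/2}\big).$$
Lemma 3 now gives (i)–(iii) of Lemma 5 with $\Delta_n=0$.

If $a<1$, condition (1) also gives $v\le t_n^2n^{-(1-a)/(1+a)}$ for large $n$. As $t_n^2\le v^\eta$ eventually, we obtain $v^{1-\eta}\le n^{-(1-a)/(1+a)}$. So Lemma 2 applies in both cases.

By Lemma 2(a) and (b), $G_n$ can be approximated in $L^2$, uniformly for large $n$, by Riemann sums over intervals $[\varepsilon,1]$. Lemma 2(c) then gives $G_n\xrightarrow d\mathcal N(0,\mathcal{AV}(K))$, and Lemma 5 proves (2).

Corollary 1 follows because $q(t)=o(t^{1+1/a})$ when $a>\eta/(1-\eta)$. The estimator in Corollary 2 differs from $T_{K^*}(Q_n)$ by $(\hat c-c^*)\{T_{K_1}(Q_n)-T_{K_2}(Q_n)\}=o_{\mathbb P}(m^{-1/2})$. The statement on Fréchet margins follows from $\log\{-\log(1-u)\}=\log u+u/2+O(u^2)$, together with $L_n(s)=o_{\mathbb P}(1)$ and monotonicity. ∎

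### A.4 Proof of Theorem 2

As in Doukhan *et al.* (1994), slow mixing is produced by Markov chains that linger in rare states. A *$(\mu,r)$-chain* is the stationary Markov chain that at each step is redrawn from $\mu$ with probability $1/r$, and otherwise stays where it is. Its $h$-step law from $z$ is at total variation distance $(1-1/r)^h(1-\mu\{z\})$ from $\mu$. So if $\mu$ has an atom of mass $1-\pi$,
$$\alpha(h)\le2\pi e^{-h/r}. \tag{9}$$

*Step 1: separating the joint exceedances.* Choose $u_0\le1/2$ and $w\in(0,1)$ such that both densities in the theorem are at least $w/(2u_0)$ on $(0,u_0)$. The law of $(U_0,V_0)$ can then be written
$$(1-w)P_0+\tfrac w2P_1+\tfrac w2P_2.$$
Under $P_1$, the first coordinate is uniform on $(0,u_0)$ and the second exceeds $1/2$. Under $P_2$, the roles are exchanged.

Let $(\zeta_i)$ be stationary with uniform law on $(0,u_0)$. At each time, choose one of the three components independently. For $P_0$, make a fresh draw. For $P_1$ or $P_2$, use $\zeta_i$ as the uniform coordinate and draw the other from its conditional law. After the marginal quantile transformations, this is a stationary sequence with marginal law $F$. Its mixing coefficients are at most those of $(\zeta_i)$. The variables $\min\{W_i,1/2\}$ are independent of each other and of $(\zeta_i)$, which proves (ii).

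*Step 2: choice of parameters.* The continuous function
$$y\mapsto\int_0^1\psi(s)\,ds-\int_{y^{1/\eta}}^1s^{-\eta}\psi(s)\,ds$$
is not identically zero on $(0,1)$, because $\psi\not\equiv0$. Choose an interval $[y_1,y_2]\subset(0,1)$ of length $c_0>0$ on which it has no zero. Let $H$ be the uniform distribution function on this interval, and put $g(s)=s^{-\eta}H(s^\eta)$. Averaging over $y$ gives
$$\gamma:=\int_0^1\{g(1)-g(s)\}\psi(s)\,ds\neq0 .$$

Take a subsequence $n_k$ along which $\sqrt m\,\delta_n(t_n)$ is bounded away from zero, and write $m_k,t_k$ for the corresponding values. Set
$$\pi_k=\begin{cases}c_0t_k,&a>1,\\ c_0t_k/\sqrt{m_k},&a<1,\end{cases}\qquad r_k=\frac{n_kt_k^2}{m_k\pi_k}.$$
Then $r_k\ge t_k/q(t_k)\to\infty$ and $r_k=O(n_k\pi_k)=o(n_k)$. In both cases $r_k\pi_k^{1/a}$ is a constant multiple of $\{\sqrt{m_k}\,\delta_{n_k}(t_k)\}^{-1/b}$, so $\pi_k=O(r_k^{-a})$. By thinning the subsequence we may assume that $t_k<u_0$, $t_{k+1}\le y_1t_k/4$, $r_{k+1}\ge2r_k\ge2$, $\sum_k\pi_k\le1/2$ and
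$$n_k^2\sum_{l>k}\pi_l\to0,\qquad\frac{m_k}{n_k}\sum_{l\le k}\pi_lr_l\to0. \tag{10}$$
In the last expression, the term $l=k$ equals $t_k^2$.

*Step 3: the sequence $(\zeta_i)$.* Let $(I_i^k)_i$, $k\ge1$, be independent $(\mathrm{Bernoulli}(\pi_k),r_k)$-chains. Given these chains, draw the $\zeta_i$ independently as follows. If $k$ is the largest index with $I_i^k=1$, draw $\zeta_i$ uniformly from $[y_1t_k,y_2t_k]$. If all $I_i^k$ vanish, draw it from the distribution function $H_0$ that makes $\zeta_i$ uniform on $(0,u_0)$.

Such an $H_0$ exists because the intervals are disjoint and $\pi_k/(c_0t_k)\le1$. It satisfies $H_0(x)\le2x/u_0$. By (9) and the geometric growth of $r_k$,
$$\alpha(h)\le C\sum_kr_k^{-a}e^{-h/r_k}\le Ch^{-a},$$
which proves (i).

*Step 4: the marginal counts.* Let $n=n_k$, $m=m_k$ and $x\le4t_k$. Put $O_i=\prod_{l\le k}(1-I_i^l)$. Unless $I_i^l=1$ for some $l>k$, the conditional probability of $\zeta_i\le x$ given the chains equals
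$$I_i^kH(x/t_k)+O_iH_0(x).$$
By (9), $\mathrm{Var}\sum_{i\le n}O_i\le Cn\sum_{l\le k}\pi_lr_l$. Given the chains, the observations are independent, and the expected conditional variance of $N(x)$ is at most $nx$, for $N\in\{N_U,N_V\}$. With (10), these facts give
$$\Big\|N(x)-nx-\frac w2H(x/t_k)\sum_{i\le n}(I_i^k-\pi_k)\Big\|_2\le\sqrt{nx}+o\Big(\frac{nx}{\sqrt m}\Big)+o(1).$$

Set $\Delta_n=\frac w2(n\pi_kr_k)^{-1/2}\sum_{i\le n}(I_i^k-\pi_k)$, and note that $n\pi_kr_k=(nt_k)^2/m$. Since $\eta<1$, the ratio $nx_s/(ms)=x_s/q(x_s)$ tends to infinity uniformly in $s\le3$. Also $x_3\le4t_k$ for large $k$. Hence, uniformly on $c/m\le s\le3$,
$$\Big\|\frac{N(x_s)}{nx_s}-1-\frac{\Delta_n}{\sqrt m}\,\frac{H(x_s/t_k)}{x_s/t_k}\Big\|_2=o\big((ms)^{-1/2}\big). \tag{11}$$

*Step 5: the limit.* The chain $I^k$ has autocorrelations $(1-1/r_k)^h$. Since $r_k\to\infty$ and $r_k=o(n)$, we get $\mathbb E\Delta_n^2\to w^2/2$.

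The redrawing times cut $\{1,\dots,n\}$ into spells of lengths $\ell_j$, which carry independent Bernoulli values. The length $\ell(i)$ of the spell containing $i$ has $L^3$ norm $O(r_k)$, and $\sum_j\ell_j^{u+1}=\sum_i\ell(i)^u$. Therefore
$$\mathbb E\Big\{\sum_{i\le n}(I_i^k-\pi_k)\Big\}^4\le\pi_k\,\mathbb E\sum_j\ell_j^4+3\pi_k^2\,\mathbb E\Big(\sum_j\ell_j^2\Big)^2\le C\{n\pi_kr_k^3+(n\pi_kr_k)^2\}.$$
As $r_k=O(n\pi_k)$, the fourth moments of $\Delta_n$ are bounded. Along a further subsequence, $\Delta_n$ thus converges in law to a variable with variance $w^2/2$.

Relation (11) verifies (i)–(iii) of Lemma 5 along $n_k$. For large $n$, the process $e_n$ has the same law as for an independent sample from $F$, and it is independent of $\Delta_n$. Lemmas 2 and 5 therefore give a subsequential limit law with variance $\mathcal{AV}(K)+\gamma^2w^2/2$. ∎

### A.5 Proof of Theorem 3

Put $t=n^{-1/D}$ and $d=t^\tau$.

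*Upper bound.* All constants are uniform over $\mathcal P_n$. The definition of $D$ gives $m^{-1/2}\le d$ and $\delta_n(t)\le d$. The bounds on $q$ and on $|\eta-\eta_0|$ give
$$x_s\asymp ts^\eta,\qquad|\log\{x_s/(t_ns^\eta)\}|\le Cd\qquad(0<s\le3).$$

Fix $\nu$ with $\max\{1/2,\eta_0\}<\nu<1$. Since $b(1+1/a)\le1$, we have $\delta_n(x_s)\le Cds^{-\nu}$. Lemma 3 and the variance bound in $\mathcal P_n$ now give (6) with $\rho(s)=ds^{-\nu}$.

Take $s_0=d^{1+\varepsilon}$, where $\varepsilon>0$ and $(1+\varepsilon)\nu<1$. Then $s_0\ge1/m$ and $\rho(s_0)\to0$. By Lemma 4, $|L_n(1)|+\int_{s_0}^1|L_n|=O_{\mathbb P}(d)$. Since $1\le M_i\le n$, we also have $\int_0^{s_0}|L_n|\le Cs_0\log n=o(d)$. As $\psi$ is bounded, (5) proves (i).

*Lower bound.* Let $w=\eta_0/4$. Consider absolutely continuous distribution functions $G,J$ on $[0,1]$ with $G'\ge3/4$ and $J'\le1/\eta_0$. Then
$$f=\frac{(1+w)G'-2wJ'}{1-w}$$
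is a probability density bounded below by $1/4$.

Let $(\zeta_i)$ be stationary with density $f$. Independently, let $T_i$ have law $J$ and $E_i$ be uniform on $(1,2)$, all independent. At each time, independently, let $(-X_i,-Y_i)$ equal
$$(T_i,T_i),\qquad(\zeta_i,E_i)\qquad\text{or}\qquad(E_i,\zeta_i),$$
with probabilities $w$, $(1-w)/2$ and $(1-w)/2$. Both $-X_i$ and $-Y_i$ have distribution function $(1+w)G/2$ on $[0,1]$. Consequently the variables $\min\{W_i,1/2\}$ are independent, and
$$q\big((1+w)G(x)/2\big)=wJ(x),\qquad0\le x\le1. \tag{12}$$

Let $\varepsilon=c_1d$ with $c_1\in(0,1]$ small. Define $\phi(x)=t(x/t)^{1-\varepsilon}$ for $x\le t$, and $\phi(x)=x$ for $x>t$. We use three models, whose values of $\eta$ follow from (12).

| Model | $G(x)$ | $J(x)$ | $\eta$ |
|---|---|---|---|
| 0 | $x$ | $x^{1/\eta_0}$ | $\eta_0$ |
| 1 | $\phi(x)$ | $x^{1/\eta_0}$ | $\eta_0(1-\varepsilon)$ |
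| 2 | $x$ | $\phi(x)^{1/\eta_0}$ | $\eta_0/(1-\varepsilon)$ |

For large $n$, all three satisfy the restrictions on $G'$ and $J'$. Since $\varepsilon\log^+(x/t)\le x^\tau/\tau$ and $\varepsilon\log n\to0$, they meet the requirements of $\mathcal P_n$ on $q$ and $\eta$ when $A$ is large. Subscripts below refer to the models. Direct integration gives
$$\int(\phi'-1)^2=\frac{t\varepsilon^2}{1-2\varepsilon},\qquad\int\frac{(J_2'-J_0')^2}{J_0'}=\frac{t^{1/\eta_0}\varepsilon^2}{1-2\varepsilon}. \tag{13}$$

We now bound the squared Hellinger distance $\mathcal H^2$ between the laws of two samples. This distance is at most the $\chi^2$ divergence, is subadditive over products, and does not increase under a common randomisation.

If $D=2\tau+1/\eta_0$, use Models 0 and 2 with independent $\zeta_i$. By (13), $J_0'\le1/\eta_0$ and $f_0\ge1/4$, we get $\mathcal H^2\le Cnt^{1/\eta_0}\varepsilon^2=Cc_1^2$.

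Otherwise use Models 0 and 1. Write $f_j=g_j+(1-\pi)f_*$ for $j=0,1$, where $f_*$ is a common density and each $g_j\ge0$ has mass $\pi$. Let $\mu_j$ consist of the density $g_j$ and an atom of mass $1-\pi$ at an extra state $*$. Run a $(\mu_j,\pi^{-1/a})$-chain. Let $\zeta_i$ be its state at time $i$, replacing each $*$ by a fresh draw from $f_*$.

By (9), $\alpha(h)\le C(a)h^{-a}$, so both laws belong to $\mathcal P_n$. The redrawing times have the same law in both models. Conditioning on them gives
$$\mathcal H^2\le(1+n\pi^{1+1/a})\int(\sqrt{g_1}-\sqrt{g_0})^2 .$$

- If $D=2\tau+1+1/a$, take $g_j=f_j\mathbf 1_{(0,t]}$. Then $\pi\asymp t$, and by (13) the integral is at most $Ct\varepsilon^2$. Hence $\mathcal H^2\le Cc_1^2+o(1)$.
- If $D=(1+\tau)(1+1/a)$, take $g_j=(f_j-f_{1-j})^+$. By (13) and Cauchy–Schwarz, $\pi\le Ct\varepsilon$, and the integral equals $2\pi$. Hence $\mathcal H^2\le Cc_1^{1+1/a}+o(1)$.

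In every case, for small $c_1$ and large $n$, the two sample laws are within total variation distance $1/2$. Their values of $\eta$ differ by at least $\eta_0c_1d$. Under one of the two laws, any estimator therefore errs by at least $\eta_0c_1d/2$ with probability at least $1/4$. ∎

## References

[1] Bilayi-Biakana, C., Kulik, R. & Soulier, P. (2020). Statistical inference for heavy tailed series with extremal independence. *Extremes* **23**, 1–33.

[2] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2**, 107–144.

[3] Chavez-Demoulin, V. & Guillou, A. (2018). Extreme quantile estimation for $\beta$-mixing time series and applications. *Insurance Math. Econom.* **83**, 59–74.

[4] Doukhan, P., Massart, P. & Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30**, 63–82.

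[5] Draisma, G., Drees, H., Ferreira, A. & de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli* **10**, 251–280.

[6] Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* **9**, 617–657.

[7] Dutang, C., Goegebeur, Y. & Guillou, A. (2014). Robust and bias-corrected estimation of the coefficient of tail dependence. *Insurance Math. Econom.* **57**, 46–57.

[8] Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42**, 1957–1961.

[9] Goegebeur, Y. & Guillou, A. (2013). Asymptotically unbiased estimation of the coefficient of tail dependence. *Scand. J. Stat.* **40**, 174–189.

[10] de Haan, L. & Ferreira, A. (2006). *Extreme value theory: an introduction*. Springer, New York.

[11] de Haan, L., Mercadier, C. & Zhou, C. (2016). Adapting extreme value statistics to financial time series: dealing with bias and serial dependence. *Finance Stoch.* **20**, 321–354.

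[12] Hall, P. & Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079–1084.

[13] Hoga, Y. (2018). A structural break test for extremal dependence in $\beta$-mixing random vectors. *Biometrika* **105**, 627–643.

[14] Israelsson, J., Black, E., Neves, C. & Walshaw, D. (2021). Reduced-bias estimation of the residual dependence index with unnamed marginals. arXiv:2112.02899.

[15] Lalancette, M., Engelke, S. & Volgushev, S. (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. *Ann. Statist.* **49**, 2552–2576.

[16] Ledford, A.W. & Tawn, J.A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* **83**, 169–187.

[17] Ledford, A.W. & Tawn, J.A. (2003). Diagnostics for dependence within time series extremes. *J. R. Stat. Soc. Ser. B Stat. Methodol.* **65**, 521–543.

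[18] Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74**, 119–128.

[19] Rio, E. (2017). *Asymptotic theory of weakly dependent random processes*. Springer, Berlin.

[20] Rootzén, H., Leadbetter, M.R. & de Haan, L. (1998). On the distribution of tail array sums for strongly mixing stationary sequences. *Ann. Appl. Probab.* **8**, 868–885.
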